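# A Classification of Time-Tagged Back Propagation Rules for the Multi-Step Identification of Dynamic Systems from Measured States

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a recurrent model is run for $N$ steps from a measured state, the adjoint yields the derivative of each prediction error with respect to each time-tagged copy of the weights. In this paper, all fixed linear combinations of these derivatives are classified by the behavior of the averaged update. The plant is assumed to lie in the model class and to have a known output map. A rule converges locally for every smooth, locally identifiable plant if and only if an explicit quadratic form is positive definite. It converges globally for every identifiable linear plant, with matrices affine in the weights, if and only if it also credits the first copy alone. This excludes the exact gradient for $N\ge2$, and admits the predictive back propagation of Srinivasan, Prasad and Rao. First-copy rules are also the only ones that are unbiased for all such linear plants under process noise and feedback. With secants in place of Jacobians, sample-wise updates drive the noise-free prediction error to zero in nonlinear models that are affine in their weights, from any initial weights, provided the step is small enough. Finally, for linear plants that do not amplify white sensor noise, the time-averaged $N$-step error of averaged predictive back propagation is asymptotically at most the noise level, for every $N$.**

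## I. Introduction

Recurrent models are commonly fitted by starting them from a measured state, running them for $N$ steps, and penalizing the errors made on the way. The weights then enter the computation $N$ times. As Srinivasan, Prasad and Rao [1] emphasize, the adjoint model keeps these uses apart: each derivative carries a time tag. Adding all of them gives the exact gradient [2]. In practice many are dropped or reweighted. Truncated back propagation [3], the pushforward trick [4] and non-differentiable unrolling [5] keep the latest tags, and other methods attenuate the backward paths [6].

The predictive back propagation of [1] makes the opposite choice. Every error is carried back to the beginning of the prediction, and only the first copy of the weights is corrected. The convergence argument in [1] sets the later copies to their true values and holds the operating point fixed, so it does not cover the algorithm as it is run. The scheme nevertheless suggests a question that seems not to have been asked. *Among all the rules that can be formed from time-tagged derivatives, which ones find the plant?*

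Existing guarantees for truncation treat the exact gradient as the ideal. They bound the departure from it under a decay assumption [7], [8], or obtain local convergence by letting the window grow [9]. The exact gradient has difficulties of its own, since multi-step costs have spurious minima [10]. The global result of [11] for linear systems, which allows a hidden state, needs a condition on the transfer function and a projection. The comparisons of one-step and multi-step fitting in [12], [13] concern the minimizers rather than how to reach them. Convergence of particular stop-gradient objectives for flow maps is proved in function space in [14].

In this paper, we answer the question for the averaged update, when the state is measured, the output map is known, and the plant lies in the model class. We give necessary and sufficient conditions for local convergence on smooth plants, and for global convergence and unbiasedness on linear plants. No stability of the model is assumed, and the rule need not be close to the gradient. For predictive back propagation on a linear plant, the parameter error turns out to be a global Lyapunov function, although the predictions are polynomials of degree $N$ in the weights.

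Several ingredients are classical. Comparing predictions launched at successive instants is the telescoping device of numerical integration [15] and of the performance difference lemma [16]. Positivity as the test of a non-gradient update is familiar from pseudo-linear regression [17] and temporal difference learning [18]. Filtering one-step residuals through the current model goes back to [19]. To our knowledge, the classification, and the global properties of the first tag, are new.

Section II introduces the models and the rules, and Section III classifies the rules. Sample-wise updates and the choice of horizon are treated in Section IV. Section V shows what a long horizon gains under sensor noise. Closed-form examples are given in Section VI.

## II. Models and Update Rules

### A. The Recurrent State Model

The plant is
$$x_p(k+1)=f(x_p(k),u(k),W^*),\qquad y_p(k)=g(x_p(k)),\tag{1}$$
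with $x_p\in\mathbb R^n$, and $f,g$ twice continuously differentiable. The state is measured and $W^*$ is unknown. Nonlinear ARMA models are included, since their state consists of past inputs and outputs. The signal $r=(x_p,u)$ is defined for all integer times and is bounded, possibly because of feedback. It is a stationary random process unless stated otherwise. We write $\tilde W=W-W^*$.

The plant is called *linear* if $f=A(W)x+B(W)u$ and $g=Cx$, with $A$ and $B$ affine in $W$. Thus entries may be known or tied. We then put $A_*=A(W^*)$, $B_*=B(W^*)$, $D=A-A_*$ and $\Delta=[\,D\;\;B-B_*\,]$. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_2$.

### B. Time-Tagged Rules

For a target time $t$ and a horizon $i\le N$, launch the model at time $t-i$:
$$z_0=x_p(t-i),\qquad z_j=f(z_{j-1},u(t-i+j-1),W_j),\qquad e_i(t)=g(z_i)-y_p(t).\tag{2}$$
Set $e_0=0$. The copy $W_j$ has *tag* $j$ and acts at *lag* $i-j+1$ before the target. All quantities are evaluated at $W_1=\dots=W_i=W$, and $\partial_W=\sum_j\partial_{W_j}$. The prediction cost is $L(W)=\sum_{i=1}^NE|e_i|^2$.

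A *rule* is a real array $m=(m_{ij})_{1\le j\le i\le N}$. Its averaged update is
$$\frac{dW}{d\tau}=-G(W),\qquad G(W)=\sum_{1\le j\le i\le N}m_{ij}\,E\big[(\partial_{W_j}e_i)^\top e_i\big].\tag{3}$$

*Scheme 1—Exact Gradient:* All $m_{ij}=1$.

*Scheme 2—Truncation at Depth $K<N$:* Here $m_{ij}=1$ if $i-j<K$, and $m_{ij}=0$ otherwise. The case $K=1$ is non-differentiable unrolling. With $N=2$ it is the pushforward trick.

*Scheme 3—First-Tag Rules:* Here $m_{i1}=w_i$, and $m_{ij}=0$ for $j\ge2$. Predictive back propagation [1, Scheme 4], with matched states, is the case $w_i=1$.

### C. Properties Required of a Rule

1) A rule is *locally convergent* if $W^*$ is asymptotically stable for (3), for every plant such that $\sum_iE[(\partial_We_i)^\top\partial_We_i]$ is nonsingular at $W^*$.

2) It is *globally convergent* if every solution of (3) tends to $W^*$, for every linear plant such that $W^*$ is the only zero of $L$.

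3) It is *unbiased under feedback* if $G(W^*)=0$ for every linear plant with process noise,
$$x_p(k+1)=A_*x_p(k)+B_*u(k)+\omega(k),\qquad E[\omega(k)r(l)^\top]=0\quad(l\le k).\tag{4}$$
The input may depend on earlier noise. The model (2) does not contain $\omega$.

In each case, "every plant" includes every admissible input.

## III. Classification of the Rules

With a rule we associate the quadratic form
$$q_m(\epsilon)=\sum_{1\le j\le i\le N}m_{ij}\,\epsilon_i(\epsilon_{i-j+1}-\epsilon_{i-j}),\qquad \epsilon\in\mathbb R^N,\quad\epsilon_0=0.\tag{5}$$
For vector-valued $\epsilon_i$, products are read as inner products. If the scalar form is positive definite, with least eigenvalue $c$, then $q_m(\epsilon)\ge c\sum_i|\epsilon_i|^2$ for vectors as well. For a first-tag rule we write $q_w(\epsilon)=\sum_iw_i\epsilon_i(\epsilon_i-\epsilon_{i-1})$. When all $w_i=1$,
$$2q_w(\epsilon)=|\epsilon_N|^2+\sum_{i=1}^N|\epsilon_i-\epsilon_{i-1}|^2,\tag{6}$$
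which is positive definite.

**Theorem 1:** *A rule $m$ is*

1. *locally convergent if and only if $q_m$ is positive definite;*
2. *globally convergent if and only if $q_m$ is positive definite and $m$ is a first-tag rule;*
3. *unbiased under feedback if and only if it is a first-tag rule.* □

Some comments and auxiliary results come before the proof.

*Discussion on Theorem 1:* The difference $e_l-e_{l-1}$ is the price of using the model instead of the plant at lag $l$. Near $W^*$, the derivative with respect to any copy at that lag measures this price to first order. Far from $W^*$, the later copies act on states that the model has already corrupted. The first copy acts on a true state, and for a linear plant its derivative measures the price exactly.

*Remark 1:* With $m_{i0}=0$, the coefficient of $\epsilon_i\epsilon_{i-j+1}$ in (5) is $m_{ij}-m_{i,j-1}$. Hence $m\mapsto q_m$ is a linear bijection onto the quadratic forms. The locally convergent rules are a copy of the cone of positive definite $N\times N$ matrices, and the globally convergent rules are an $N$-dimensional slice of it. The exact gradient has $q_m=\sum\epsilon_i^2$. For $N\ge2$ it lies in the cone but outside the slice.

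*Remark 2:* Suppose that a rule uses $e_N$ but has $m_{N1}=0$. Then $\epsilon_N$ occurs in $q_m$ while $\epsilon_N^2$ does not, so $q_m$ is indefinite. Thus keeping the *latest* $K<N$ tags is never locally convergent. Keeping the *earliest* $K$ tags always is. Its form is $\sum_i\epsilon_i(\epsilon_i-\epsilon_{i-K})$, with $\epsilon_l=0$ for $l\le0$, and this splits into copies of (6) over the residues modulo $K$.

*Remark 3:* The three properties quantify over all plants. A rule rejected by the theorem may still work on a particular one.

The central identity is stated for nonlinear models, as we shall need it in Section IV. Suppose that $f$ is affine in the weights:
$$f(x,u,W)=f_0(x,u)+\Phi(x,u)W.\tag{7}$$
Let $z_1,\dots,z_i$ be as in (2). Let $z_1'=x_p(t-i+1),z_2',\dots,z_i'$ be the states, at the same instants, of the prediction launched one step later. Denote by $\bar A_j$ the average of $\partial_xf(\cdot,u(t-i+j),W)$ over the segment from $z_j'$ to $z_j$. Denote by $\bar C$ the average of $\partial_xg$ over the segment from $z_i'$ to $z_i$. Define
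$$H_i(t,W)=\Phi(r(t-i))^\top\bar A_1^\top\cdots\bar A_{i-1}^\top\bar C^\top e_i(t).\tag{8}$$
This is back propagation to the first tag through a *secant adjoint*. If $f$ and $g$ are affine in $x$, secants and Jacobians agree, and $H_i=(\partial_{W_1}e_i)^\top e_i$.

**Lemma 1:** *Under (1) and (7), for every $W$ and $t$,*
$$\tilde W^\top\sum_{i=1}^Nw_iH_i(t,W)=q_w(e_1(t),\dots,e_N(t)).\tag{9}$$
*If $q_w$ is positive definite, then along every solution of $dW/d\tau=-E\sum_iw_iH_i$, the distance $|\tilde W|$ is non-increasing and $L(W)\to0$. If $W^*$ is the only zero of $L$, then $W\to W^*$.* □

*Proof:* By (7), $z_1-z_1'=\Phi(r(t-i))\tilde W$. The fundamental theorem of calculus gives $z_{j+1}-z_{j+1}'=\bar A_j(z_j-z_j')$ and $e_i-e_{i-1}=\bar C(z_i-z_i')$. Hence $\tilde W^\top H_i=e_i^\top(e_i-e_{i-1})$, which proves (9).

It follows that $d|\tilde W|^2/d\tau\le-2cL(W)$. The solution is therefore bounded, and $\int_0^\infty L\,d\tau<\infty$. Along a bounded solution $L$ is Lipschitz in $\tau$, so $L\to0$. Every limit point is a zero of $L$. □

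**Proposition 1:** *For any plant (1), any rule and any direction $v$, we have $G(W^*)=0$ and*
$$v^\top G'(W^*)v=E\,q_m(\epsilon),\qquad \epsilon_i=(\partial_We_i)v\ \text{ at }W^*.\quad\square$$

*Proof:* At $W^*$ all errors vanish, and every prediction follows the plant trajectory, whatever its launch time. Hence, for fixed $t$, the vector $(\partial_{W_j}e_i)v$ depends on $(i,j)$ only through the lag $l=i-j+1$. Call it $d_l$. Summing over the copies gives $\epsilon_i=d_1+\dots+d_i$, so $d_l=\epsilon_l-\epsilon_{l-1}$.

The data are bounded, so (3) may be differentiated under the expectation. The terms with second derivatives are multiplied by $e_i=0$. What remains is $\sum m_{ij}E[d_{i-j+1}^\top\epsilon_i]=E\,q_m(\epsilon)$. □

The counterexamples below have one weight $\theta$, with $\theta^*=0$, and are built from delay lines. A line $\xi$ obeys $\xi_{l+1}(k+1)=\xi_l(k)$, so only the equation for its head $\xi_1$ has to be specified.

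**Proposition 2:** *For every $\epsilon\in\mathbb R^N$ there is a linear plant with $G(\theta)=q_m(\epsilon)\theta$ and $L(\theta)=|\epsilon|^2\theta^2$.* □

*Proof:* Take a line of length $N$ with $\xi_1(k+1)=\theta u(k)$ and $u\equiv1$. Let $y=\sum_l(\epsilon_l-\epsilon_{l-1})\xi_l$. The plant state is zero. Therefore $e_i=\theta\epsilon_i$ and $\partial_{\theta_j}e_i=\epsilon_{i-j+1}-\epsilon_{i-j}$. □

For the next two constructions, suppose that $m$ is not a first-tag rule. Choose $p\ge0$ such that $m_{j+p,j}\ne0$ for some $j\ge2$, and let $J$ be the largest such $j$. Put $d=J-1\ge1$ and $\Lambda=p+J$. Then
$$\sum_{i=\Lambda}^Nm_{i,i-p}=m_{\Lambda J}\ne0.\tag{10}$$

**Proposition 3:** *If $m$ is not a first-tag rule, there is a linear plant with white input and the following properties. The matrix $A(\theta)$ is nilpotent for all $\theta$, and $E e_i^2\ge\theta^2$ for all $i$. Every solution of (3) starting in $[1,\infty)$ remains there.* □

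*Proof:* Take a line $\xi$ of length $\Lambda$ and a line $\zeta$ of length $p+1$, with
$$\xi_1(k+1)=\theta u(k),\qquad \zeta_1(k+1)=h\theta\,\xi_d(k),\qquad y=\xi_1+(1-h)\xi_\Lambda+\zeta_{p+1}.$$
The inputs are independent random signs, and $h$ is a constant to be chosen. The plant state is zero. Writing $\theta_{(l)}$ for the copy at lag $l$, we have
$$e_i(t)=\theta_{(1)}u(t-1)+\mathbf 1_{i\ge\Lambda}\,\theta_{(\Lambda)}\big(1-h+h\theta_{(p+1)}\big)u(t-\Lambda).$$
Since $\Lambda\ge2$, this gives $Ee_i^2\ge\theta^2$.

At $\theta=1$ the error is $u(t-1)+\mathbf 1_{i\ge\Lambda}u(t-\Lambda)$. The copy at lag $1$ contributes the derivative $u(t-1)$. For $i\ge\Lambda$, the copies at lags $\Lambda$ and $p+1$ contribute $u(t-\Lambda)$ and $hu(t-\Lambda)$. When $p=0$, the two contributions at lag $1$ are added. By (10),
$$G(1)=\sum_im_{ii}+\sum_{i\ge\Lambda}m_{i,i-\Lambda+1}+h\,m_{\Lambda J}.$$
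Choose $h$ so that $G(1)<0$. Then no solution can cross $\theta=1$ from above. □

**Proposition 4:** *For a first-tag rule and the plant (4), $G$ is unchanged if the error factor $e_i$ in (3) is replaced by*
$$\bar e_i(t)=\sum_{l=1}^iCA^{l-1}\Delta\,r(t-l).\tag{11}$$
*In particular, $G(W^*)=0$ and $\tilde W^\top G=E\,q_w(\bar e)$. For every other rule there is a plant (4) with $G(W^*)\ne0$.* □

*Proof:* Comparing successive launches gives $e_i=\bar e_i-\sum_{l\le i}CA^{l-1}\omega(t-l)$. The derivative $\partial_{W_1}e_i$ is linear in $r(t-i)$, which is uncorrelated with these noise terms. Moreover, $(\partial_{W_1}e_i)\tilde W=CA^{i-1}\Delta r(t-i)=\bar e_i-\bar e_{i-1}$. This proves the first part.

For the converse, take a line of length $\Lambda$ with $\xi_1(k+1)=\theta u(k)+\omega(k)$, where the $\omega(k)$ are independent signs. Let $y=\xi_{p+1}+\xi_\Lambda$. Feed back the plant state $\xi_d$, so that $u(k)=\omega(k-d)$. At $\theta=0$,
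$$e_i(t)=-\mathbf 1_{i>p}\,\omega(t-p-1)-\mathbf 1_{i\ge\Lambda}\,\omega(t-\Lambda).$$
The only nonzero derivatives are $\omega(t-\Lambda)$ at lag $p+1$, and $\omega(t-\Lambda-d)$ at lag $\Lambda$. The latter is uncorrelated with $e_i$. By (10), $G(0)=-m_{\Lambda J}\neq0$. □

*Proof of Theorem 1:* If $q_m$ is positive definite, Proposition 1 and the nonsingularity assumption show that $G'(W^*)$ has a positive definite symmetric part. Hence $W^*$ is exponentially stable.

If $q_m$ is not positive definite, choose $\epsilon\ne0$ with $q_m(\epsilon)\le0$. The plant of Proposition 2 satisfies both identifiability assumptions, yet no nonzero solution tends to zero. This proves part 1 and the necessity of definiteness in part 2.

In part 2, the first-tag condition is necessary by Proposition 3. The two conditions are sufficient by Lemma 1, since secants and Jacobians agree for linear plants. Part 3 is Proposition 4. □

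## IV. Sample-Wise Parameter Update

The identity (9) holds at every instant, without an expectation. It therefore gives on-line results for all models of the form (7). One such model is the fully recurrent network
$$x(k+1)=A\,\sigma(x(k))+Bu(k),$$
with a smooth activation $\sigma$ and all of $A,B$ adapted. Its secant adjoint replaces each slope $\sigma'$ by a divided difference between two neighboring predictions. A similar replacement is used for feature attribution in [20]. The secant adjoint needs one backward pass for each horizon $i$.

**Theorem 2:** *Assume (1) and (7), with bounded data that need not be stationary. Let $q_w$ be positive definite, and fix any $\rho>0$. The following hold whenever $|\tilde W(0)|\le\rho$ and the step $\mu>0$ is small enough, depending on $\rho$ and the problem.*

1. *For the update $W(t+1)=W(t)-\mu\sum_iw_iH_i(t,W(t))$, the distance $|\tilde W(t)|$ never increases, and*
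$$\sum_{t\ge0}\sum_{i=1}^N|e_i(t)|^2\le\frac{\rho^2}{c\mu}.$$
2. *Suppose also that the data are informative: for some $M$ and $\alpha>0$,*
$$\sum_{t=k+1}^{k+M}\sum_{i=1}^N|e_i(t)|^2\ge\alpha|\tilde W|^2\tag{12}$$
*for all $k$ and all fixed $W$ with $|\tilde W|\le2\rho$. Then the update*
$$W(k+1)=W(k)-\mu\sum_iw_iH_i(k+i,W(k))\tag{13}$$
*converges exponentially to $W^*$.* □

*Remark 4:* The update (13) uses the errors of the prediction launched at time $k$, and runs $N$ steps behind real time. For linear plants and $w_i=1$, it is the algorithm of [1, Proposition 11].

*Proof:* 1) On the ball $|\tilde W|\le\rho$, (8) gives $|\sum_iw_iH_i|^2\le K_0\sum_i|e_i|^2$, with $K_0$ independent of $t$. For $\mu\le c/K_0$, (9) yields
$$|\tilde W(t+1)|^2\le|\tilde W(t)|^2-c\mu\sum_i|e_i(t)|^2 .$$
The iterates thus stay in the ball, and summation gives the bound.

2) The maps $w_iH_i(t,\cdot)$ vanish at $W^*$ and have a common Lipschitz constant $K_1$ on the ball of radius $2\rho$. Consider $T=bM$ consecutive launches $k,\dots,k+T-1$. First freeze the weights at $W(k)$, where $|\tilde W(k)|\le\rho$.

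The sum of the terms launched in this block differs from the sum of the terms with targets $k+1,\dots,k+T$ by at most $N^2$ terms. Each has norm at most $K_1|\tilde W(k)|$. By (9) and (12), the inner product of the former sum with $\tilde W(k)$ is at least
$$(bc\alpha-N^2K_1)\,|\tilde W(k)|^2.$$
Fix $b$ so that $bc\alpha-N^2K_1\ge1$.

During the block the actual weights move by $O(\mu)|\tilde W(k)|$, so for small $\mu$ they stay in the larger ball. Unfreezing them changes the total step by $O(\mu^2)|\tilde W(k)|$. Consequently
$$|\tilde W(k+T)|^2\le(1-2\mu+O(\mu^2))\,|\tilde W(k)|^2,$$
uniformly in $k$. Induction over the blocks completes the proof. □

*Choice of the Coefficients:* The admissible $w_i$ can be listed explicitly. The parametrization is that of chain sequences [21].

**Proposition 5:** *The form $q_w$ is positive definite if and only if $w_1>0$ and*
$$w_{i+1}=4t_i(1-t_{i+1})\,w_i,\qquad t_1=1,\quad t_2,\dots,t_N\in(0,1).$$
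*All positive non-increasing sequences are admissible, and every admissible sequence has $w_j<4w_i$ for $j>i$.* □

*Proof:* The matrix of $q_w$ is tridiagonal. Its pivots are $\pi_1=w_1$ and $\pi_{i+1}=w_{i+1}-w_{i+1}^2/(4\pi_i)$. It is positive definite exactly when all pivots are positive. Substituting $\pi_i=t_iw_i$ gives the parametrization. For positive non-increasing $w_i$, induction gives $t_i\ge\frac12$. Finally,
$$w_j/w_i=4t_i(1-t_j)\prod_{i<l<j}4t_l(1-t_l)<4.\qquad\square$$

*Choice of $N$:* It is argued in [1] that a horizon equal to the order of the system is enough. For linear plants this is true globally, and the exact threshold is the observability index.

**Proposition 6:** *Consider the plant (4), with all entries of $A,B$ adapted, $w_i=1$, and $E[rr^\top]\succeq\lambda I$ for some $\lambda>0$. Let $(C,A_*)$ be observable, with observability index $\nu\le n$. Let $\Theta(A)$ stack $C,CA,\dots,CA^{\nu-1}$. Let $s$ be the least singular value of $\Theta(A_*)$, and put $\kappa=\sum_{k=0}^{\nu-2}\|A_*^k\|_2$. If $N\ge\nu$, every solution of (3) satisfies*
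$$\|\Delta(\tau)\|^2\le\|\Delta(0)\|^2\exp\Big(-\frac{\lambda s^2\tau}{(1+\kappa\|\Delta(0)\|)^2}\Big).$$
*If $N<\nu$, a line of equilibria passes through $W^*$.* □

*Proof:* Let $N\ge\nu$. Proposition 4 and (6) give
$$\frac{d}{d\tau}\|\Delta\|^2\le-\sum_{i<N}E|CA^i\Delta r|^2\le-\lambda\|\Theta(A)\Delta\|^2.$$
The model need not be observable, so we compare it with the plant. From $A^i-A_*^i=\sum_{l<i}A^lDA_*^{i-1-l}$ we obtain
$$\|CA_*^i\Delta\|\le\|CA^i\Delta\|+\|\Delta\|\sum_{l<i}\|CA^l\Delta\|\,\|A_*^{i-1-l}\|_2 .$$
Young's convolution inequality then yields
$$s\|\Delta\|\le\|\Theta(A_*)\Delta\|\le(1+\kappa\|\Delta\|)\,\|\Theta(A)\Delta\|.\tag{14}$$
Since $\|\Delta\|$ is non-increasing, the rate follows.

If $N<\nu$, choose $\Delta\ne0$ with $CA_*^i\Delta=0$ for all $i<N$. Induction gives $CA^i=CA_*^i$ for $i\le N$. Hence every $\bar e_i$ vanishes and $G=0$. The same holds for every multiple of $\Delta$. □

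*Remark 5:* Suppose that this plant is noise-free, $N\geq\nu$, and $\sum_{t=k+1}^{k+M}r(t)r(t)^\top\succeq\lambda I$ for all $k$. Since $4\sum_i|e_i|^2\ge\sum_i|e_i-e_{i-1}|^2$, the estimate (14) verifies (12) on every ball. The sample-wise algorithm of [1] therefore converges from any initial weights, with a small enough step.

## V. Parameter Update with Noisy Measurements

With exact state measurements, a linear plant can also be identified by one-step least squares. A principal reason for taking $N>1$ is that sensor noise biases the one-step fit, and the bias compounds [13]. We now show that the first-tag rule retains this benefit.

Let the plant be linear and free of process noise. Suppose that $x_p(k)+v(k)$ is measured, where $v$ is zero-mean white noise with covariance $R$, independent of $r$. The noisy measurements are used both to launch (2) and as targets. Let
$$\mathcal E(W)=E|Cz_N-y_p(t)|^2$$
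be the error of the $N$-step forecast, launched from a noisy state, against the true output.

**Theorem 3:** *Let $w_i=1$ and $A_*RA_*^\top\preceq R$. The latter holds, for example, if $R=\sigma^2I$ and $\|A_*\|_2\le1$.*

1. *For every $N$, every initial condition and every $T>0$, the solution of (3) satisfies*
$$\frac1T\int_0^T\mathcal E(W(\tau))\,d\tau\le\operatorname{tr}(CRC^\top)+\frac{|\tilde W(0)|^2}{T}.\tag{15}$$
*In particular, $\mathcal E\le\operatorname{tr}(CRC^\top)$ at every equilibrium.*

2. *Suppose further that there is no input, $C=I$, $A_*$ is orthogonal, and all entries of $A$ are adapted. Let $R=\sigma^2I$, $E[x_px_p^\top]\succeq\lambda I$ with $\lambda>0$, and $\beta=\sigma\sqrt{n/\lambda}<1$. Then for $N>n$, from every initial condition,*
$$\limsup_{\tau\to\infty}\|A-A_*\|^2\le\rho_N^2:=\frac{n\beta^2}{\lfloor(N-1)/n\rfloor}\Big(1+\frac1{1-\beta}\Big)^{2n}.\quad\square$$

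*Proof:* 1) With $\bar e_i$ as in (11),
$$e_i=\bar e_i+CA^iv(t-i)-Cv(t),\qquad(\partial_{W_1}e_i)\tilde W=\bar e_i-\bar e_{i-1}+CA^{i-1}Dv(t-i).$$
Put $P=\sum_{i<N}(CA^i)^\top CA^i$. Taking expectations gives
$$\tilde W^\top G=E\,q_w(\bar e)+\operatorname{tr}(PARD^\top).$$
Since $A_*=A-D$,
$$ARD^\top+DRA^\top=ARA^\top+DRD^\top-A_*RA_*^\top\succeq ARA^\top-R.$$
The trace against $P$ telescopes, so
$$2\operatorname{tr}(PARD^\top)\ge\operatorname{tr}\big(CA^NR(CA^N)^\top\big)-\operatorname{tr}(CRC^\top).$$
Also $\mathcal E=E|\bar e_N|^2+\operatorname{tr}(CA^NR(CA^N)^\top)$. Combining these with (6),
$$\frac{d}{d\tau}|\tilde W|^2\le\operatorname{tr}(CRC^\top)-\mathcal E(W)-\sum_{i<N}E|CA^i\Delta r|^2.\tag{16}$$
Solutions therefore exist for all $\tau\ge0$, and integration gives (15).

2) Here the right side of (16) is at most
$$\lambda\Big(\beta^2-\|A^N-A_*^N\|^2-\sum_{i<N}\|A^iD\|^2\Big).\tag{17}$$
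We show that (17) can be nonnegative only if $\|D\|\le\rho_N$.

If it is nonnegative, then $\|A^N-A_*^N\|\le\beta$, so the least singular value of $A^N$ is at least $1-\beta$. The eigenvalues $a_1,\dots,a_n$ of $A$ then satisfy $|a_l|^{-k}\le1/(1-\beta)$ for $1\le k\le N$. The Cayley–Hamilton theorem gives $\prod_l(I-a_l^{-k}A^k)=0$. Expanding the product,
$$I=\sum_{l=1}^nc_{kl}A^{kl},\qquad\sum_l|c_{kl}|\le K_2:=\Big(1+\frac1{1-\beta}\Big)^n.$$
Hence $\|D\|^2\le K_2^2\sum_{l=1}^n\|A^{kl}D\|^2$. Sum this over $1\le k\le\lfloor(N-1)/n\rfloor$. Each exponent is below $N$ and occurs at most $n$ times, so
$$\lfloor(N-1)/n\rfloor\,\|D\|^2\le nK_2^2\sum_{i<N}\|A^iD\|^2\le nK_2^2\beta^2.$$

Thus (17) is negative outside the ball of radius $\rho_N$. It is bounded away from zero on each compact annulus outside that ball, and the assertion follows. □

*Remark 6:* No rule that credits a later tag satisfies (15) for all these plants. The plant of Proposition 3 has $\|A_*\|_2\le1$. With $R=\sigma^2I$, the value $G(1)$ is continuous in $\sigma$. The trap therefore persists for arbitrarily small noise, and $\mathcal E\ge1$ inside it.

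*Remark 7:* Sensor bias can also be removed by other estimators, such as total least squares [22]. Theorem 3 shows that lengthening the horizon removes it in the setting of part 2, without a noise model or a good initial guess. That replaying closed-loop inputs can bias a multi-step cost is known [23]. Part 3 of Theorem 1 identifies the rules that escape this second bias.

## VI. Examples

The following examples are worked in closed form.

*An Unknown Pole:* Let $x_p(k+1)=a^*x_p(k)+u(k)$ and $y_p=x_p$. Apply $u(k)=-a^*x_p(k)+\eta(k)$, where the $\eta(k)$ are independent signs, so that the state is white. For a model pole $a$ and $D=a-a^*$, we have $e_i=D\sum_{l\le i}a^{l-1}x_p(t-l)$ and $\partial_{a_j}e_i=a^{i-j}z_{j-1}$. Hence
$$G(a)=D\sum_{j\le i}m_{ij}\,a^{2(i-j)}\Big(1+Da\sum_{l=0}^{j-2}a^{2l}\Big).$$
If all $m_{ij}\ge0$ and some later tag is used, then $G(\frac12)>0$ for large $a^*$. An update started at $a=0$ never passes $\frac12$. Thus the failure in Proposition 3 does not depend on tied weights.

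For $N=2$ and $a^*=5$, the exact gradient is $(a-5)(2a-1)(a-2)$, and it stops at $a=\frac12$. Predictive back propagation gives $(a-5)(1+a^2)$, and reaches the plant from every start.

*The Pushforward Trick:* Its form is $\epsilon_1^2+\epsilon_1\epsilon_2$. Proposition 2 with $\epsilon=(1,-2)$ gives the model $y(k)=\theta(u(k-1)-3u(k-2))$ under a constant input. The update is $d\theta/d\tau=\theta$, and it diverges. Predictive back propagation on the same data gives $d\theta/d\tau=-7\theta$.

*The Need for Secants:* Let $\xi(k+1)=\theta$, $\zeta(k+1)=\psi(\xi(k))$ and $y=\xi+\zeta$, where $\psi(\xi)=2\xi(1-\xi)$ and $\theta^*=0$. Take $N=2$ and $w_i=1$. The ordinary adjoint gives $G=\theta+(\theta+\psi(\theta))\psi'(\theta)$. This equals $-1$ at $\theta=1$, so $[1,\infty)$ is a trap. The secant adjoint gives $(\theta^2+\theta\psi+\psi^2)/\theta$, which has the sign of $\theta$. Hence Lemma 1 fails for nonlinear plants if Jacobians are retained.

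*Sensor Noise:* Let the state be a constant random sign, so that $a^*=1$, and let the sensor variance be $\sigma^2>0$. One-step least squares returns $a=1/(1+\sigma^2)$. Its $N$-step error tends to $1$ as $N\to\infty$, however small the noise. Theorem 3 gives the level $\sigma^2$ for every $N$. No linear forecast from one noisy sample does better than $\sigma^2/(1+\sigma^2)$, so the bound is sharp to first order in $\sigma^2$.

## VII. Conclusion

The fixed linear combinations of time-tagged derivatives were classified for predictions launched from measured states. Local convergence on all smooth, locally identifiable plants is decided by one quadratic form. On linear plants, global convergence and unbiasedness under feedback each force the rule to credit the first tag alone. A secant adjoint carries the global Lyapunov function over to nonlinear models that are affine in their weights. For linear plants that do not amplify sensor noise, the first-tag rule keeps the time-averaged forecast error asymptotically within the noise level at every horizon.

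The results with noise concern the averaged update. Hidden states reconstructed by a weight-dependent filter, and global convergence for networks whose state map is nonlinear in the adapted weights, are not covered.
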